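# Exact Model Risk in Mean-Variance Optimization under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected gap between the in-sample and the out-of-sample utility of the sample mean-variance portfolio. Stefanovits, Schubiger and Wüthrich computed this gap without constraints, for $n$ assets and $m>n+4$ observations from a normal variance mixture whose mixing variable $W$ is common to the sample. In the same setting, with $E[W^{-2}]<\infty$, we give an exact formula for every fixed closed convex constraint set and every fixed convex cost. It writes the gap as the expectation of an explicit function of the observations and of $W$, in which the unknown mean and covariance matrix do not appear. For Gaussian observations the formula yields an exactly unbiased estimator of the gap. In that case it also shows that convex constraints which admit the zero portfolio never increase the gap.

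**Keywords:** portfolio optimization; model risk; convex constraints; long only portfolios; unbiased risk estimation; Wishart distribution

## 1. Introduction

A portfolio that is optimal for estimated parameters tends to look better than it is. The standard instance is the problem of Markowitz [1], solved with the sample mean $\hat\mu$ and the sample covariance matrix $\hat\Sigma$ of $m$ observations of $n$ asset returns:

$$\text{maximize } \ \hat\mu'w-\kappa\, w'\hat\Sigma w\ \text{ over } w\in\mathcal A .$$

Here $\kappa>0$ is the risk aversion and $\mathcal A\subset\mathbb R^n$ describes the constraints. Stefanovits, Schubiger and Wüthrich [2] measure model risk by the expected amount $L$ by which the optimal value exceeds the true utility of the optimizer. Given a mixing variable $W$, their observations are i.i.d. Gaussian with mean $\mu$ and covariance matrix $W\Sigma$. Their main result [2, Theorem 2] states that, for $\mathcal A=\mathbb R^n$ and $m>n+4$,

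$$L=\frac{\alpha(N,n)}{4\kappa}\Big\{\frac nm\big(1+\beta(N,n)E[W^{-1}]\big)+\big(\beta(N,n)E[W^{-2}]-E[W^{-1}]\big)\mu'\Sigma^{-1}\mu\Big\},\tag{1}$$

where, here and below,

$$N=m-1,\qquad \alpha(N,n)=\frac{N}{N-n-1},\qquad \beta(N,n)=\frac{N(N-1)}{(N-n)(N-n-3)} .$$

The proof rests on the explicit solution $\hat\Sigma^{-1}\hat\mu/(2\kappa)$. The portfolios in the empirical study of [2], however, are long only and fully invested. The data then select the binding constraints, and (1) no longer applies. Our aim is to extend (1), without approximation, to every closed convex set $\mathcal A$. Three lines of earlier work bear on this question.

The first gives exact results for Gaussian returns. Kan and Zhou [3] compute the expected out-of-sample utility without constraints. Mori [4] and Kan and Smith [5] treat linear equality constraints. Paulsen and Söhl [6] find an unbiased estimator of the out-of-sample Sharpe ratio in a linear problem with known covariance matrix.

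The second line widens the class of distributions. El Karoui [7] obtains high-dimensional limits for elliptical returns under linear equality constraints. Kan and Lassance [8] analyze the out-of-sample performance of sample portfolios under fat tails. In both of these lines the optimizer is an explicit function of the estimates.

The third line allows inequality constraints or penalties. Jagannathan and Ma [9] interpret short-sale constraints as shrinkage. Basak *et al.* [10] estimate the resulting out-of-sample variance by the jackknife, and Kondor *et al.* [11] compute its high-dimensional limit by the replica method. Iyengar *et al.* [12] remove the first-order optimistic bias in general data-driven optimization. Closest to our approach is Bellec [13]. For convex penalized regression with Gaussian design, he estimates the out-of-sample error from the residuals and the degrees of freedom, with a relative error of order $m^{-1/2}$. We know of no exact finite-sample formula for $L$ under general inequality constraints when $\mu$ and $\Sigma$ are estimated from the same sample.

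We make three contributions, all in the model of [2] and for $m>n+4$. First, for $E[W^{-2}]<\infty$ we prove an exact formula for $L$ under any deterministic closed convex constraints and any deterministic convex cost. The idea is to solve the problem a second time, with two observations removed from the covariance estimate. The number of free directions of this second solution takes over the role of $n$. The formula is an expectation, which reduces to (1) when there are no constraints or costs.

Secondly, for Gaussian observations we show that (1) is the largest value of $L$ over all closed convex sets containing the zero portfolio.

Finally, again for Gaussian observations, the formula gives an exactly unbiased estimator of $L$. For the long only minimum variance portfolio we obtain such an estimator for every law of $W$. Separate mixing variables for the individual observations, as in [7,8], are not covered.

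The proofs use several known tools. These are Stein's lemma [14], its application to the design matrix as in [13], and the identification of degrees of freedom with the dimension of a face [15,16]. We also change variables from the data to the solution and its subgradient, as Zhou [17] does for the lasso, using the parametrization of Minty [18]. The main new step is an exact comparison of two sample sizes (Lemma 1 in Appendix 1.2).

**Organization of the paper.** Section 2 defines the loss function and the number of free directions. Section 3 contains the exact formula (Theorem 1) and the upper bound (Theorem 2). Section 4 gives the unbiased estimator. Section 5 treats long only portfolios and cones. The proofs are collected in the Appendix.

## 2. General Definitions

Let $\mathcal A\subset\mathbb R^n$ be non-empty, closed and convex, and let $c:\mathbb R^n\to\mathbb R$ be a convex cost function. Neither may depend on the observations. The true and the estimated utility are

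$$U(w)=\mu'w-\kappa w'\Sigma w-c(w),\qquad \hat U(w)=\hat\mu'w-\kappa w'\hat\Sigma w-c(w),$$

where $\Sigma$ is positive definite. If $\hat w$ maximizes $\hat U$ over $\mathcal A$, the loss function of [2] is

$$L(U,\hat U,\mathcal A)=E\big[\hat U(\hat w)-U(\hat w)\big]=E\big[(\hat\mu-\mu)'\hat w+\kappa\,\hat w'\Sigma\hat w-\kappa\,\hat w'\hat\Sigma\hat w\big].\tag{2}$$

**Example 1.** This setting includes:

(i) budget constraints, short-sale bans, position limits and norm constraints;

(ii) proportional or quadratic costs of trading away from a given portfolio;

(iii) the replacement of $\hat\Sigma$ by $\hat\Sigma+\Sigma_0$ in the optimization, for a fixed positive semi-definite $\Sigma_0$. This corresponds to $c(w)=\kappa w'\Sigma_0w$.

Let $g$ equal $c$ on $\mathcal A$ and $+\infty$ elsewhere, and write $\partial g$ for its subdifferential. For $x\in\mathbb R^n$ and positive definite $A$, put $|x|_A^2=x'Ax$ and

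$$w(x,A)=\operatorname*{argmax}_{w\in\mathbb R^n}\Big\{x'w-\tfrac12w'Aw-g(w)\Big\}.\tag{3}$$

Thus $\hat w=w(\hat\mu,2\kappa\hat\Sigma)$. We need the following standard facts (see Appendix 1.1).

**Proposition 1.**

*(i) We have $|w(x,A)-w(y,A)|_A\le|x-y|_{A^{-1}}$. For almost every $x$ the Jacobian $\Pi=\partial w(x,A)/\partial x$ exists. It is symmetric and satisfies $0\preceq\Pi\preceq A^{-1}$.*

*(ii) If $\lambda_0\in\partial g(w_0)$, then $|w(x,A)|_A\le2|w_0|_A+|x-\lambda_0|_{A^{-1}}$.*

*(iii) The map $w$ is locally Lipschitz in $(x,A)$. Wherever $\Pi$ exists, $w(x,A+\Delta)=w(x,A)-\Pi\Delta\,w(x,A)+o(\|\Delta\|)$ for symmetric $\Delta\to0$.*

We now count the directions in which the solution $w=w(x,A)$ is free to move. The matrix $H=A^{1/2}\Pi A^{1/2}$ has eigenvalues $h_1,\dots,h_n\in[0,1]$ and orthonormal eigenvectors $v_1,\dots,v_n$. The value $h_i=1$ indicates a free direction and $h_i=0$ a blocked one. Intermediate values come from curvature of the constraints or of the cost.

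**Definition 1.** Let $q_i=v_i'A^{1/2}w/|w|_A$ if $w\ne0$, and $q_i=n^{-1/2}$ if $w=0$. Let $\varepsilon_1,\dots,\varepsilon_n$ and $\iota$ be independent, with $\varepsilon_i\sim\text{Bernoulli}(h_i)$ and $P[\iota=i]=q_i^2$. The *free dimensions* at $(x,A)$ are

$$K=\varepsilon_1+\dots+\varepsilon_n\in\{0,\dots,n\},\qquad J=K-\varepsilon_\iota\in\{0,\dots,n-1\}.$$

Informally, $K$ counts all free directions, and $J$ leaves out the direction of the portfolio itself.

**Remark 1.** The law of $(K,J)$ is given by

$$E\big[s^{K-J}t^J\big]=\sum_{i=1}^nq_i^2\,(1-h_i+sh_i)\prod_{l\ne i}(1-h_l+th_l).\tag{4}$$

It does not depend on the choice of eigenvectors, and averages over $(K,J)$ are finite sums that need no simulation. Sums of Bernoulli variables of this kind are familiar from determinantal processes [19].

## 3. Analysis of the Loss Function under Convex Constraints

As in [2], the observations are

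$$R_i=\mu+\sqrt W\,\Sigma^{1/2}Z_i,\qquad i=1,\dots,m.\tag{5}$$

The $Z_i$ are i.i.d. $\mathcal N(0,I_n)$, and $W>0$ is independent of them with $E[W]=1$. We assume (5) from now on. The estimator $\hat\mu$ is the sample mean, and $\hat\Sigma$ is the sample covariance matrix with divisor $m-1$.

Let $\bar R$ be the mean of the first $m-2$ observations. We define the auxiliary covariance matrix and portfolio by

$$\tilde\Sigma=\frac1{m-1}\sum_{i=1}^{m-2}(R_i-\bar R)(R_i-\bar R)',\qquad\tilde w=w(\hat\mu,2\kappa\tilde\Sigma).\tag{6}$$

The divisor is still $m-1$, and $\hat\mu$ is still the mean of the whole sample. In Sections 3–5, $(K,J)$ denotes the free dimensions at $(\hat\mu,2\kappa\tilde\Sigma)$, drawn with independent extra randomness. They are almost surely well defined, because $\hat\mu$ has a density given $(W,\tilde\Sigma)$. Finally, set

$$\gamma(N,j)=\frac{N(N-1)}{(N-j-1)(N-j-2)}.$$

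Our main result is the following (see Appendix 1.2).

**Theorem 1.** *Let $m>n+4$, let $\mathcal A$ be non-empty, closed and convex, and let $c$ be convex. Then*

$$E\big[(\hat\mu-\mu)'\hat w\,\big|\,W\big]=\frac1{2\kappa m}\,E\big[K\,\alpha(N,K)\,\big|\,W\big],\tag{7}$$

$$E\big[\hat w'\Sigma\hat w\,\big|\,W\big]=\frac1W\,E\big[\gamma(N,J)\,\tilde w'\tilde\Sigma\tilde w\,\big|\,W\big].\tag{8}$$

*If $E[W^{-2}]<\infty$, then the loss function is finite and*

$$L(U,\hat U,\mathcal A)=E\Big[\frac{K\,\alpha(N,K)}{2\kappa m}+\frac\kappa W\,\gamma(N,J)\,\tilde w'\tilde\Sigma\tilde w-\kappa\,\hat w'\hat\Sigma\hat w\Big].\tag{9}$$

The left-hand sides of (7) and (8) describe the out-of-sample behavior of the portfolio built from all $m$ observations. The right-hand sides contain only $W$ and in-sample quantities of the auxiliary portfolio.

**Remark 2.** Formula (1) is the case $\mathcal A=\mathbb R^n$, $c=0$. There $H=I_n$, so $K=n$ and $J=n-1$. Put $\tau=n/m+W^{-1}\mu'\Sigma^{-1}\mu$. Proposition 2(i) in Appendix 2 gives

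$$E[\hat w'\hat\Sigma\hat w|W]=\frac{\alpha(N,n)\,\tau}{4\kappa^2},\qquad E[\tilde w'\tilde\Sigma\tilde w|W]=\frac{N\tau}{4\kappa^2(N-n-3)}.$$

Since $\gamma(N,n-1)N/(N-n-3)=\alpha(N,n)\beta(N,n)$, Equation (9) becomes

$$L=\frac{\alpha(N,n)}{4\kappa}\,E\Big[\frac{2n}m+\Big(\frac{\beta(N,n)}W-1\Big)\tau\Big],$$

which is (1).

Under linear equality and inequality constraints the extra randomness can be dispensed with (see Appendix 1.3).

**Corollary 1.** *Let $m>n+4$, let $\mathcal A$ be a polyhedron and let $c=0$. Let $F$ be the face of $\mathcal A$ that contains $\tilde w$ in its relative interior, and put*

$$k=\dim F,\qquad\tilde\sigma^2=\tilde w'\tilde\Sigma\tilde w,\qquad\tilde\sigma_0^2=\min_{w\in\operatorname{aff}F}w'\tilde\Sigma w .$$

*Then Theorem 1 holds with $K$ replaced by $k$ and with $\gamma(N,J)\tilde w'\tilde\Sigma\tilde w$ replaced by*

$$\gamma(N,k-1)\,(\tilde\sigma^2-\tilde\sigma_0^2)+\gamma(N,k)\,\tilde\sigma_0^2 .\tag{10}$$

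Next we compare constrained and unconstrained investors (see Appendix 1.4).

**Theorem 2.** *Let $W=1$, $m>n+4$ and $0\in\mathcal A$. Put $\theta_g^2=\min_{\lambda\in\partial g(0)}(\mu-\lambda)'\Sigma^{-1}(\mu-\lambda)$. Then*

$$L(U,\hat U,\mathcal A)\le\frac{\alpha(N,n)}{4\kappa}\Big\{\frac nm\big(1+\beta(N,n)\big)+\big(\beta(N,n)-1\big)\theta_g^2\Big\},\tag{11}$$

*with equality if and only if $\mathcal A=\mathbb R^n$ and $c$ is affine.*

If $c\ge c(0)$ on $\mathcal A$, for instance if $c=0$, then $0\in\partial g(0)$ and $\theta_g^2\le\mu'\Sigma^{-1}\mu$. For Gaussian observations, (1) is therefore the worst case among all such problems.

## 4. Correcting for Model Risk

Formula (1) involves the unknown quantity $\mu'\Sigma^{-1}\mu$. In contrast, for $W=1$ the integrand of (9) can be computed from the data. Averaging over $(K,J)$ by means of (4) gives the statistic

$$\hat L=E\Big[\frac{K\alpha(N,K)}{2\kappa m}+\kappa\,\gamma(N,J)\,\tilde w'\tilde\Sigma\tilde w\ \Big|\ R_1,\dots,R_m\Big]-\kappa\,\hat w'\hat\Sigma\hat w .$$

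It requires one additional optimization, together with the Jacobian of its solution. Equation (9) immediately gives the following.

**Corollary 2.** *Let $W=1$ and $m>n+4$. Then $E[\hat L]=L(U,\hat U,\mathcal A)$ for all $\mu$ and $\Sigma$. Equivalently, the corrected forecast $\hat U(\hat w)-\hat L$ differs from the realized utility $U(\hat w)$ by an error of mean zero.*

**Remark 3.**

(i) Any two observations may be removed in (6), and the resulting estimators may be averaged. By the Lehmann–Scheffé theorem, no unbiased estimator of the loss function in the Gaussian model has smaller variance than $E[\hat L\,|\,\hat\mu,\hat\Sigma]$.

(ii) In general no statistic is unbiased for all laws of $W$, so the factor $1/W$ in (9) cannot be removed. Take $\mathcal A=\mathbb R^n$, $c=0$ and $\mu=0$. The Gaussian value of (1) then does not depend on $\Sigma$. A statistic that is unbiased in all Gaussian models has this same mean under (5), whenever it is integrable. The true value (1) is larger for non-constant $W$, because $E[W^{-1}]>1$.

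## 5. Case Studies

### 5.1. Long Only Fully Invested Portfolios

Let $\mathcal A=\{w:\mathbf 1'w=1,\ w\ge0\}$ and $c=0$, as in the empirical study of [2]. Suppose that $\tilde w$ holds the assets in a set $\mathcal I$. Corollary 1 then applies with

$$k=|\mathcal I|-1,\qquad\tilde\sigma_0^2=\big(\mathbf 1'(\tilde\Sigma_{\mathcal{II}})^{-1}\mathbf 1\big)^{-1}.$$

The long only minimum variance problem is studied in [2] by simulation. For it the formula is especially simple, and $W$ drops out (see Appendix 1.5).

**Corollary 3.** *Let $m>n+4$. Let $\hat w_{\rm v}$ and $\tilde w_{\rm v}$ minimize $w'\hat\Sigma w$ and $w'\tilde\Sigma w$ over the long only fully invested portfolios, and let $\ell$ be the number of assets held by $\tilde w_{\rm v}$. For every law of $W$ in (5),*

$$E\big[\hat w_{\rm v}'\Sigma\hat w_{\rm v}\big]=E\Big[\frac{(m-1)(m-2)}{(m-\ell-1)(m-\ell-2)}\,\tilde w_{\rm v}'\tilde\Sigma\tilde w_{\rm v}\Big].$$

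Subtracting $\hat w_{\rm v}'\hat\Sigma\hat w_{\rm v}$ from the statistic on the right gives an unbiased estimator of the loss function for this problem.

### 5.2. Cones and Zero Expected Returns

Let $\mathcal A$ be a polyhedral cone. Project a standard Gaussian vector orthogonally onto $\Sigma^{1/2}\mathcal A$, and let $p_k$ be the probability that the projection lies in the relative interior of a $k$-dimensional face. For $\mu=0$ the expectation (9) has a closed form in terms of these weights (see Appendix 1.6). Mixtures of this type are classical in one-sided testing; see Perlman [20].

**Corollary 4.** *Let $\mathcal A$ be a polyhedral cone, $c=0$, $\mu=0$, $m>n+4$ and $E[W^{-2}]<\infty$. Then*

$$L(U,\hat U,\mathcal A)=\frac1{4\kappa m}\sum_{k=0}^np_k\,k\,\alpha(N,k)\big(1+\beta(N,k)E[W^{-1}]\big).$$

For a ban on short sales and diagonal $\Sigma$, the weights are $p_k=2^{-n}\binom nk$.

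## Appendix

## 1. Proofs

### 1.1. Proof of Proposition 1

The objective in (3) is strongly concave and upper semi-continuous. It has a unique maximizer, characterized by

$$x-Aw\in\partial g(w).\tag{A1}$$

Put $d=w(x,A)-w(y,A)$. Monotonicity of $\partial g$ gives $|d|_A^2\le(x-y)'d$, and the Lipschitz bound follows from the Cauchy–Schwarz inequality. By Rademacher's theorem $\Pi$ exists almost everywhere. The map $w(\cdot,A)$ is the gradient of the optimal value in (3), which is convex in $x$. Hence $\Pi$ is symmetric and positive semi-definite. The Lipschitz bound gives $\|A^{1/2}\Pi A^{1/2}\|\le1$, which completes (i).

By (A1) we have $w_0=w(Aw_0+\lambda_0,A)$, so (ii) follows from (i) and the triangle inequality.

Again by (A1),

$$w(x,A+\Delta)=w\big(x-\Delta\,w(x,A+\Delta),\,A\big).$$

By (ii), $w$ is locally bounded. This identity and (i) then show that $w$ is locally Lipschitz. Expanding the right-hand side at $x$ gives the derivative in (iii). $\square$

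### 1.2. Proof of Theorem 1

*Normalization.* Condition on $W$ and put $C=(2\kappa W/N)^{1/2}\Sigma^{1/2}$. We replace $w$ by $Cw$, the function $g$ by $g\circ C^{-1}$, and $(x,A)$ by $(C^{-1}x,C^{-1}AC^{-1})$. Then $H$ and $A^{1/2}w$ become $OHO'$ and $OA^{1/2}w$, where $O=(C^{-1}AC^{-1})^{1/2}CA^{-1/2}$ is orthogonal. The law of $(K,J)$ is therefore unchanged.

Given $W$, each of $\hat\Sigma$ and $\tilde\Sigma$ is independent of $\hat\mu$. For $\tilde\Sigma$ this holds because $\hat\mu$ is a function of $(\bar R,R_{m-1},R_m)$. Both portfolios thus take the form $w=w(x,S)$ with independent

$$x\sim\mathcal N(x_0,\delta I_n),\qquad S\sim\mathcal W(I_n,\nu),\qquad\text{where } x_0=C^{-1}\mu,\quad\delta=\frac N{2\kappa m}.$$

We have $\nu=N$ for $\hat w$ and $\nu=N-2$ for $\tilde w$, and we write $E_\nu$ for the corresponding expectation. In this proof $(K,J)$ denotes the free dimensions at $(x,S)$, under either law. Put

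$$T=w'Sw,\qquad B=K-J,\qquad a(j)=\frac{\gamma(N,j)}N=\frac{N-1}{(N-1-j)(N-2-j)}.$$

In these coordinates, (7) and (8) read

$$E_N[(x-x_0)'w]=\delta\,E_{N-2}\Big[\frac K{N-1-K}\Big],\qquad E_N\big[|w|^2\big]=E_{N-2}[a(J)T].\tag{A2}$$

We derive (A2) from two lemmas.

**Lemma 1.** *For every measurable $\phi\ge0$,*

$$E_N\Big[\frac{|w|^2}T\,\phi(T,B,J)\,1_{\{w\ne0\}}\Big]=E_{N-2}\big[a(J)\,\phi(T,B,J)\,1_{\{w\ne0\}}\big].$$

*Proof. Step 1: the generating function as a determinant.* On $\{w\ne0\}$ put

$$q=S^{1/2}w/\sqrt T,\qquad\xi=Sw/\sqrt T,\qquad S_\perp=S-\xi\xi'.$$

Apply the matrix determinant lemma in the eigenbasis of $H$. It shows that (4) equals $\det\big(I_n+((t-1)I_n+(s-t)qq')H\big)$. Since $H=S^{1/2}\Pi S^{1/2}$ and $S^{1/2}q=\xi$, we obtain

$$E[s^Bt^J\,|\,x,S]=\det\big(I_n+(s\xi\xi'+tS_\perp-S)\Pi\big).\tag{A3}$$

*Step 2: change of variables.* Let $p(z)=w(z,I_n)$ and let $D=D(z)$ be its Jacobian, so that $0\preceq D\preceq I_n$. Neither depends on $S$. For fixed positive definite $S$ define

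$$\Phi(z)=Sp(z)+z-p(z).$$

By (A1) we have $w(\Phi(z),S)=p(z)$, and $\Phi$ is a bijection of $\mathbb R^n$ with inverse $x\mapsto x+(I_n-S)w(x,S)$. Both maps are Lipschitz, so they preserve null sets. For almost every $z$ the chain rule gives

$$\Pi\,(I_n-D+SD)=D,$$

where $\Pi$ is evaluated at $(\Phi(z),S)$. The Jacobian determinant of $\Phi$ is

$$\det(I_n-D+SD)=\det(I_n-D+D^{1/2}SD^{1/2})\ge0.$$

Multiplying (A3) by it and using the chain rule identity, we get

$$E[s^Bt^J\,|\,x=\Phi(z),S]\;\det(I_n-D+SD)=\det\big(I_n-D+(s\xi\xi'+tS_\perp)D\big).$$

Let $f$ be the density of $x$, and let $[s^bt^j]$ denote extraction of a coefficient. Fix $b\in\{0,1\}$, $0\le j\le n-1$ and a measurable $\psi\ge0$. The substitution $x=\Phi(z)$ and Tonelli's theorem give

$$\begin{aligned}&E_\nu\big[\psi(w,T)1_{\{w\ne0,\,B=b,\,J=j\}}\big]\\&\quad=\int_{\{p(z)\ne0\}}E_\nu\Big[\psi(p,p'Sp)\,f(Sp+z-p)\,[s^bt^j]\det\big(I_n-D+(s\xi\xi'+tS_\perp)D\big)\Big]\,dz .\end{aligned}\tag{A4}$$

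The inner expectation is over $S$ alone. In it $p=p(z)$ and $D=D(z)$ are fixed, and $\xi=Sp/\sqrt{p'Sp}$.

*Step 3: the dependence on $\nu$.* Put $e=p/|p|$, $Q=I_n-ee'$ and $r=e'Se$. By Proposition 2(ii) we have $\xi=\sqrt r\,e+\eta$, where

$$r\sim\chi^2_\nu,\qquad\eta\sim\mathcal N(0,Q),\qquad S_\perp\sim\mathcal W(Q,\nu-1)$$

are independent. Moreover $Sp=|p|\sqrt r\,\xi$ and $p'Sp=r|p|^2$. Thus $S_\perp$ enters (A4) only through the determinant, and Proposition 2(iii) integrates it out.

Write $f_\nu$ for the $\chi_\nu^2$ density and $(y)_j=y(y-1)\cdots(y-j+1)$. Then (A4) equals

$$(\nu-1)_j\int_{\{p(z)\ne0\}}\int_0^\infty\psi(p,r|p|^2)\,\Psi_{bj}(z,r)\,f_\nu(r)\,dr\,dz,\tag{A5}$$

where

$$\Psi_{bj}(z,r)=E_\eta\Big[f\big(|p|\sqrt r\,\xi+z-p\big)\,[s^bt^j]\det\big(I_n-D+(s\xi\xi'+tQ)D\big)\Big].$$

The function $\Psi_{bj}$ is non-negative almost everywhere and does not depend on $\nu$.

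In (A5) the factor $|w|^2/T$ becomes $1/r$. Since $f_N(r)/r=f_{N-2}(r)/(N-2)$, we have

$$(N-1)_j\,\frac{f_N(r)}r=a(j)\,(N-3)_j\,f_{N-2}(r).$$

Comparing (A5) for $\nu=N$ and $\nu=N-2$, and summing over $b$ and $j$, proves the lemma. $\square$

**Lemma 2.** *Put $\zeta=Sw$ and $\Gamma=TI_n+|w|^2S+w\zeta'+\zeta w'$. Then $\Gamma\succeq0$ and*

$$E_N\big[N|w|^2-T\big]=E_N[\operatorname{tr}(\Pi\Gamma)],\tag{A6}$$

$$E_N\big[(1+\operatorname{tr}\Pi)1_{\{w\ne0\}}\big]=E_N\Big[\frac{|w|^2}T\,(N-2-J+B)\,1_{\{w\ne0\}}\Big].\tag{A7}$$

*Proof.* Write $S=Y'Y$, where $Y$ is an $N\times n$ standard Gaussian matrix with rows $y_i'$. Let $u=Yw$, so that $T=|u|^2$ and $\zeta=Y'u$. Write $\partial_{il}$ for $\partial/\partial Y_{il}$ and $e_l$ for the $l$-th unit vector. By Proposition 1(iii), almost surely

$$\partial_{il}w=-\Pi d_{il},\qquad\text{where } d_{il}=u_ie_l+w_ly_i .$$

It follows that

$$\partial_{il}(u_iw_l)=w_l^2-d_{il}'\Pi d_{il},\qquad\partial_{il}T=2u_iw_l-2\zeta'\Pi d_{il}.$$

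Direct summation gives $\sum_{i,l}d_{il}d_{il}'=\Gamma$, so $\Gamma\succeq0$. It also gives $\sum_{i,l}u_iw_ld_{il}=Tw+|w|^2\zeta$ and $\sum_{i,l}Y_{il}u_iw_l=T$.

Stein's lemma [14] states that $E[Z\varphi(Z)]=E[\varphi'(Z)]$ for $Z\sim\mathcal N(0,1)$, provided that $\varphi$ is locally absolutely continuous and $E|\varphi'(Z)|<\infty$. We apply it to $h(T)u_iw_l$ as a function of $Y_{il}$, with $h=1$ or $h(T)=1/(T+\epsilon)$ for $\epsilon>0$. Summing over $i$ and $l$ yields

$$E_N[Th(T)]=E_N\Big[h(T)\big(N|w|^2-\operatorname{tr}(\Pi\Gamma)\big)+2h'(T)\big(T|w|^2-T\zeta'\Pi w-|w|^2\zeta'\Pi\zeta\big)\Big].\tag{A8}$$

We check the hypotheses. Almost surely the rows other than $y_i'$ have rank $n$. Then $S$ is positive definite for all values of $Y_{il}$, and Proposition 1(iii) gives local absolute continuity.

For integrability, put $\rho=\|S^{-1}\|$. Then $|w|\le\sqrt{\rho T}$, and $0\preceq\Pi\preceq S^{-1}$ implies

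$$\|\Pi\|\le\rho,\qquad\|Y\Pi\|\le\sqrt\rho,\qquad\|Y\Pi Y'\|\le1.$$

Hence $|\partial_{il}w|\le2\rho\sqrt T$ and $|\partial_{il}u|\le3\sqrt{\rho T}$. Consequently

$$|u_iw_l|\le\sqrt\rho\,T,\qquad|\partial_{il}(u_iw_l)|\le5\rho T,\qquad|u_iw_l\,\partial_{il}T|\le6\rho T^2 .$$

By Proposition 1(ii), $T\le8w_0'Sw_0+2\rho|x-\lambda_0|^2$ for any fixed pair with $\lambda_0\in\partial g(w_0)$. By Proposition 2(i), $E_N[\rho^2]<\infty$, because $N>n+3$. Hölder's inequality now shows that all terms are integrable, which justifies (A8).

The choice $h=1$ gives (A6). For $h(T)=1/(T+\epsilon)$, the integrand on the right of (A8) is bounded in absolute value by $11Nn\rho$, uniformly in $\epsilon$. Both integrands vanish on $\{w=0\}$. Since

$$\operatorname{tr}(\Pi\Gamma)=T\operatorname{tr}\Pi+|w|^2\operatorname{tr}(\Pi S)+2\zeta'\Pi w,$$

dominated convergence as $\epsilon\to0$ gives

$$P[w\ne0]=E_N\Big[\Big\{-\operatorname{tr}\Pi+\frac{|w|^2}T\Big(N-2-\operatorname{tr}(\Pi S)+\frac{2\zeta'\Pi\zeta}T\Big)\Big\}1_{\{w\ne0\}}\Big].$$

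By Definition 1, $E[K|x,S]=\operatorname{tr}(\Pi S)$ and $E[B|x,S]=q'Hq=\zeta'\Pi\zeta/T$. As $-K+2B=-J+B$, this is (A7). $\square$

*Proof of (A2).* Lemma 1 with $\phi=T$ is the second identity.

For the first, apply Lemma 1 to the right-hand side of (A7), with $\phi=N-2-J+B\ge0$. Checking the cases $B=0$ and $B=1$ shows that

$$a(J)\,(N-2-J+B)=\frac{N-1}{N-1-K}=1+\frac K{N-1-K}.$$

By (A1), the event $\{w=0\}$ equals $\{x\in\partial g(0)\}$, so its probability does not depend on $\nu$. The convex set $\partial g(0)$ has a boundary of measure zero. Hence $\Pi=0$ and $K=0$ almost surely on this event. We conclude that

$$E_N[\operatorname{tr}\Pi]=E_{N-2}\Big[\frac K{N-1-K}\Big].$$

Stein's lemma, applied to the Lipschitz map $w(\cdot,S)$, gives

$$E_N[(x-x_0)'w]=\delta\,E_N[\operatorname{tr}\Pi].\tag{A9}$$

This proves (A2), and hence (7) and (8).

*Proof of (9).* Return to the original coordinates. We have $m-3>n+1$. By Propositions 1(ii) and 2(i), both $E[\hat w'\hat\Sigma\hat w|W]$ and $E[\tilde w'\tilde\Sigma\tilde w|W]$ are therefore at most a constant times $W+1+W^{-1}$. If $E[W^{-2}]<\infty$, all three terms in (9) are integrable. By (8) we then have $E[\hat w'\Sigma\hat w]<\infty$, so $(\hat\mu-\mu)'\hat w$ is integrable by the Cauchy–Schwarz inequality. Inserting (7) and (8) into (2) gives (9). $\square$

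### 1.3. Proof of Corollary 1

Fix a positive definite $A$. For a face $F$, let $N_F$ be the normal cone of $\mathcal A$ at the points of $\operatorname{relint}F$. By (A1), $w(x,A)\in\operatorname{relint}F$ if and only if $x\in A\operatorname{relint}F+N_F$. These finitely many convex sets cover $\mathbb R^n$, so almost every $x$ is an interior point of one of them.

Near such a point, $w(\cdot,A)$ is the maximizer over $\operatorname{aff}F$. Hence $\Pi=G(G'AG)^{-1}G'$, where the columns of $G$ form a basis of the directions of $F$. For a vertex, $\Pi=0$. In either case $H$ is an orthogonal projection of rank $k$. Thus $K=k$, and for $w\ne0$

$$P[J=k\,|\,x,A]=\frac{|(I_n-H)A^{1/2}w|^2}{w'Aw}=\frac{\min_{v\in\operatorname{aff}F}v'Av}{w'Aw}.$$

With the remaining probability $J=k-1$. Taking $(x,A)=(\hat\mu,2\kappa\tilde\Sigma)$ and averaging over $J$ gives (10). If $\tilde w=0$, both expressions vanish. $\square$

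### 1.4. Proof of Theorem 2

The set $\partial g(0)$ is closed and contains $\partial c(0)\ne\emptyset$, so the minimum defining $\theta_g^2$ is attained at some $\lambda$. Subtracting $\lambda$ from all returns and $\lambda'w$ from $c(w)$ changes neither $\hat w$ nor (2). We may therefore assume that $0\in\partial g(0)$ and $\theta_g^2=\mu'\Sigma^{-1}\mu$.

We use the coordinates of Appendix 1.2 with $W=1$. By (2), (A9) and (A6),

$$L=\delta E_N[\operatorname{tr}\Pi]+\tfrac12E_N\big[N|w|^2-T\big]=\delta E_N[\operatorname{tr}\Pi]+\tfrac12E_N[\operatorname{tr}(\Pi\Gamma)].$$

Since $\Pi\preceq S^{-1}$ and $\Gamma\succeq0$,

$$L\le\delta E_N[\operatorname{tr}S^{-1}]+\tfrac12E_N\big[T\operatorname{tr}S^{-1}+(n+2)|w|^2\big].$$

Proposition 1(ii) with $w_0=\lambda_0=0$ gives $T\le x'S^{-1}x$. By (A2) and $J\le n-1$,

$$E_N\big[|w|^2\big]\le a(n-1)\,E_{N-2}[x'S^{-1}x].$$

The resulting bound on $L$ does not depend on $g$, and every step is an equality when $g$ is constant. The bound therefore equals (1) with $W=1$, which is (11).

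Equality in (11) forces $\Pi=S^{-1}$ almost surely. For some $S$, the Lipschitz map $x\mapsto w(x,S)-S^{-1}x$ then has derivative zero almost everywhere. It vanishes at $x=0$, so it vanishes identically. By (A1), $0\in\partial g(w)$ for all $w\in\mathbb R^n$, so $g$ is constant. Undoing the shift by $\lambda$ gives the stated condition. $\square$

### 1.5. Proof of Corollary 3

Since $c=0$, we have $\hat w=w(\hat\mu/(2\kappa),\hat\Sigma)$ and $\tilde w=w(\hat\mu/(2\kappa),\tilde\Sigma)$. As $\kappa\to\infty$, these converge to $\hat w_{\rm v}$ and $\tilde w_{\rm v}$.

For a non-empty index set $\mathcal I$ and $j\notin\mathcal I$, the rational function $A\mapsto A_{j\mathcal I}(A_{\mathcal{II}})^{-1}\mathbf 1-1$ equals $-1$ at $A=I_n$. It is therefore almost surely non-zero at $\tilde\Sigma$, simultaneously for all $\mathcal I$ and $j$.

Now let $\mathcal I$ be the support of $\tilde w_{\rm v}$. The optimality conditions are then strict:

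$$(\tilde\Sigma\tilde w_{\rm v})_j>(\tilde\Sigma\tilde w_{\rm v})_i\qquad\text{for } j\notin\mathcal I,\ i\in\mathcal I.$$

For large $\kappa$ the same inequalities hold for the gradient $\tilde\Sigma\tilde w-\hat\mu/(2\kappa)$, so $\tilde w$ also has support $\mathcal I$. Thus $k=\ell-1$ and $\tilde\sigma_0^2=\tilde w_{\rm v}'\tilde\Sigma\tilde w_{\rm v}$ for large $\kappa$, while $\tilde\sigma^2-\tilde\sigma_0^2\to0$.

On $\mathcal A$ we have $w'\Sigma w\le\operatorname{tr}\Sigma$ and $w'\tilde\Sigma w\le\operatorname{tr}\tilde\Sigma$. Dominated convergence in (8) and (10) gives

$$W\,E[\hat w_{\rm v}'\Sigma\hat w_{\rm v}|W]=E\big[\gamma(N,\ell-1)\,\tilde w_{\rm v}'\tilde\Sigma\tilde w_{\rm v}\,\big|\,W\big].$$

Rescaling $\hat\Sigma$ does not change $\hat w_{\rm v}$, so $\hat w_{\rm v}$ is independent of $W$. Taking expectations and using $E[W]=1$ completes the proof. $\square$

### 1.6. Proof of Corollary 4

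In the coordinates of Appendix 1.2, the cone is $\Sigma^{1/2}\mathcal A$ and $x_0=0$. Let $S=Y'Y$, where $Y$ is standard Gaussian with $\nu\in\{N,N-2\}$ rows. Let $F$ be a face whose span $V$ has dimension $k$. Split $x=(x_1,x_2)$ and $Y=(Y_1,Y_2)$ along $V\oplus V^\perp$, and put

$$w_V=(Y_1'Y_1)^{-1}x_1,\qquad T_V=|Y_1w_V|^2,$$

with $w_V=0$ if $k=0$. By (A1), $w\in\operatorname{relint}F$ if and only if

$$w_V\in\operatorname{relint}F\qquad\text{and}\qquad x_2-Y_2'Y_1w_V\in N_F.$$

In that case $w=w_V$ and $T=T_V$.

Given $(x_1,Y_1)$, the vector $x_2-Y_2'Y_1w_V$ is centered Gaussian on $V^\perp$ with covariance matrix $(\delta+T_V)I$. For $k\ge1$, rotation invariance shows that the direction of $w_V$ is uniform in $V$ and independent of $T_V$. Hence the event $\{w\in\operatorname{relint}F\}$ is independent of $T_V$. Its probability is the product of the standard Gaussian measures of $F$ in $V$ and of $N_F$ in $V^\perp$. These products sum to $p_k$ over the $k$-dimensional faces.

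Thus the face has dimension $k$ with probability $p_k$. Given this, $T$ has the same law as in the unconstrained problem with $k$ assets. Since $\tilde\sigma_0^2=0$ for a cone, Corollary 1 and the computation in Remark 2 give the result. $\square$

## 2. Wishart Distribution

We write $\mathcal W(Q,\nu)$ for the law of $X'X$, where $X$ has $\nu$ i.i.d. rows with law $\mathcal N(0,Q)$. The matrix $Q$ may be singular. The following facts are classical. Part (i) is contained in Haff [21], and (iii) is a form of Wilks' formula for the mean of a scatter determinant, see van der Vaart [22]. We include the short proofs of (ii) and (iii).

**Proposition 2.**

*(i) Let $S\sim\mathcal W(I_n,\nu)$. If $\nu>n+1$, then $E[S^{-1}]=I_n/(\nu-n-1)$. If $\nu>n+3$, then $E[\operatorname{tr}S^{-2}]<\infty$.*

*(ii) Let $S\sim\mathcal W(I_n,\nu)$, let $e$ be a unit vector and let $Q=I_n-ee'$. Put $r=e'Se$ and $\xi=Se/\sqrt r$. Then $r$, $\xi-\sqrt r\,e$ and $S-\xi\xi'$ are independent, with laws $\chi_\nu^2$, $\mathcal N(0,Q)$ and $\mathcal W(Q,\nu-1)$.*

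*(iii) Let $S_\perp\sim\mathcal W(Q,\nu-1)$, and let $M$ and $D$ be fixed $n\times n$ matrices. Then*

$$E\big[[t^j]\det(M+tS_\perp D)\big]=(\nu-1)_j\,[t^j]\det(M+tQD).$$

*Proof.* (ii) Write $S=Y'Y$ with $Y$ standard Gaussian. Then $Ye$ and $YQ$ are independent, and $r=|Ye|^2$. With the unit vector $v=Ye/\sqrt r$ we have

$$\xi-\sqrt r\,e=(YQ)'v,\qquad S-\xi\xi'=(YQ)'(I_\nu-vv')(YQ).$$

Given $Ye$, these two quantities are independent and have the stated laws, which do not depend on $Ye$.

(iii) By the Laplace expansion and the Cauchy–Binet formula, $[t^j]\det(M+tS_\perp D)$ is a linear combination of the $j\times j$ minors of $S_\perp$. Its coefficients depend only on $M$ and $D$. Write $S_\perp=X'X$. The minor with row set $\mathcal R$ and column set $\mathcal C$ equals

$$\sum_{|\mathcal I|=j}\det X_{\mathcal{IR}}\,\det X_{\mathcal{IC}}.$$

Expanding both determinants and using the independence of the rows of $X$ shows that each term has mean $j!\det Q_{\mathcal{RC}}$. There are $\binom{\nu-1}j$ terms, so the minor has mean $(\nu-1)_j\det Q_{\mathcal{RC}}$. $\square$
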